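# SAM without remainders: the edge of stability as a continuity argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness aware minimization (SAM) tolerates less curvature than gradient descent at the same learning rate. Agarwala and Dauphin made this precise for un-normalized SAM with squared loss: a zero-loss point with a non-degenerate tangent kernel is stable or unstable according to whether $\eta\lambda_{\max}(1+\rho\lambda_{\max})$ lies below or above $2$. Their proof controls Taylor remainders and the motion of the kernel along the trajectory. We give a short proof which needs neither. A SAM step multiplies the residuals by a continuous matrix, with no error term, and each regime follows from a strict inequality for this matrix at a single point. The argument needs only a $\mathcal C^1$ model, and in the divergent regime it gives escape from arbitrarily close initializations.

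## 1 Introduction

How large a step an optimizer can take is one of the oldest questions in numerical analysis. For gradient descent (GD) on a convex quadratic, the answer is that the learning rate $\eta$ times the largest curvature must stay below $2$. Neural networks are often found to train right at this boundary, known as the *edge of stability* (EOS) (Cohen et al., 2021).

*Sharpness aware minimization* (Foret et al., 2021) evaluates each gradient after a short uphill move, and this shifts the boundary. For the un-normalized algorithm with radius $\rho$ (Andriushchenko & Flammarion, 2022), Agarwala & Dauphin (2023) located the new edge at $\eta\lambda(1+\rho\lambda)=2$. Their main theorem (Theorem 2.2 of that paper) states that this threshold separates local convergence from divergence for smooth non-linear models.

For a linear model this is a short calculation. A non-linear model raises two difficulties. Below the edge, minima need not be isolated, so the parameters might slide along them into a sharper region. Above the edge, the eigenmodes are coupled, so the stable modes might cancel the growth of an unstable one.

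We will show that each difficulty is resolved by a one-step inequality, once the update is written in an exact form.

### 1.1 Related work

The only proof we know of the two-regime statement for SAM is the original one (Agarwala & Dauphin, 2023, Appendix B.1). We keep its idea of working with the residuals. Later work derived an edge for normalized SAM on quadratics (Long & Bartlett, 2023), studied the linear stability of stochastic SAM (Zhou et al., 2024), and constrained the spectrum at limit points of un-normalized SAM (Bolte et al., 2025).

The closest work in technique is Oymak & Soltanolkotabi (2019), on GD at small learning rates. We borrow two devices from it: averaged Jacobians, which give an exact recursion for the residuals, and a potential which adds a distance in parameter space to the residual norm. Stability of GD at the sharp threshold has been studied with heavier tools by Ahn et al. (2022) and Chemnitz & Engel (2024), and for linear networks by Fang et al. (2026). These papers also make statements about almost every initialization, which we do not consider.

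Instability caused by an expanding eigenvalue is classical. The divergent regime could be deduced from Perron's theorem for difference equations (see Naulin & Vanegas, 1998), but we prove it directly. The method, which is to exhibit a quadratic form that grows along trajectories, is due to Lyapunov and Chetaev (see Kellett, 2015; Ignatyev & Ignatyev, 2011). The form is usually obtained by splitting the space into spectral subspaces or by solving a matrix equation. Here symmetry lets us write it down.

### 1.2 Our contributions

We combine these ideas into a self-contained proof of the SAM edge of stability (Theorem 2.1, proved in Appendix A.1). It has three parts:

- The linear-model formula for a SAM step holds exactly for any $\mathcal C^1$ model, if its four copies of the Jacobian are allowed to differ.
- Below the edge, one triangle inequality gives an invariant neighborhood on which the residuals contract.
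- Above the edge, one perfect square gives a quadratic form which grows geometrically.

The only outside facts used are basic calculus and the spectral theorem for symmetric matrices.

## 2 Non-linear regression model

### 2.1 Basic model

Let $f:\mathbb R^P\to\mathbb R^D$ be a model with training targets $y_{tr}$. Its residuals, Jacobian and loss are

$$
z(\theta)=f(\theta)-y_{tr},\qquad J(\theta)=\frac{\partial f}{\partial\theta},\qquad \mathcal L(\theta)=\tfrac12\|z(\theta)\|^2,
$$

so that $\nabla\mathcal L=J^\top z$. Un-normalized SAM sends $\theta$ to $\theta^+$ by way of an uphill point $\tilde\theta$:

$$
\tilde\theta=\theta+\rho\nabla\mathcal L(\theta),\qquad \theta^+=\theta-\eta\nabla\mathcal L(\tilde\theta). \tag{1}
$$

Along a trajectory we write $\theta_{t+1}=\theta_t^+$ and $z_t=z(\theta_t)$. Vectors carry the Euclidean norm and matrices the operator norm. The open ball of radius $q$ about $\theta^*$ is $B_q(\theta^*)$.

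### 2.2 Edge of stability theory

The threshold is easiest to see when $J$ is constant. In that case Equation 1 gives

$$
z_{t+1}=\left[I-\eta JJ^\top(I+\rho JJ^\top)\right]z_t. \tag{2}
$$

An eigenmode of the tangent kernel $JJ^\top$ with eigenvalue $\lambda$ is multiplied by $1-\eta\lambda(1+\rho\lambda)$ at each step. It decays when $\eta\lambda(1+\rho\lambda)$ lies in $(0,2)$, and it grows when this number exceeds $2$.

The same dichotomy holds near a zero-loss point of a non-linear model (proof in Appendix A.1):

**Theorem 2.1.** *Let $f$ be $\mathcal C^1$, let $z(\theta^*)=0$, and let $\theta_t$ follow Equation 1. Put $\mu_i=\eta\lambda_i(1+\rho\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $J(\theta^*)J(\theta^*)^\top$.*

***Convergent regime.*** *Suppose $\epsilon>0$ and $\epsilon<\mu_i<2-\epsilon$ for every $i$. Then $\theta^*$ has a neighborhood $U$ such that $\|z_t\|\le(1-\epsilon)^t\|z_0\|$ for all $\theta_0\in U$ and $t\ge0$.*

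***Divergent regime.*** *Suppose $\mu_i>2$ for some $i$. Then there is a $q_{min}>0$ such that every ball $B_q(\theta^*)$ with $0<q<q_{min}$ contains a point whose trajectory leaves $B_{q_{min}}(\theta^*)$, and hence leaves $B_q(\theta^*)$.*

This contains the theorem of Agarwala and Dauphin, who assume that $f$ is $\mathcal C^\infty$. In the divergent regime they also assume a positive definite kernel, with all $\mu_i>\epsilon$ and some $\mu_i>2+\epsilon$, and their statement only asks for an exit from $B_q(\theta^*)$. In Theorem 2.1 the ball to be escaped stays fixed as $q\to0$, so $\theta^*$ is unstable in the sense of Lyapunov.

## 3 Discussion

### 3.1 Stability is decided at a single point

The proof diagonalizes a matrix only at $\theta^*$. Every property needed nearby is a strict inequality, and so persists by continuity. This removes most of the steps of the original argument:

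| Task | Agarwala & Dauphin (2023) | Appendix A.1 |
|---|---|---|
| Describe one step | Expand $z$ and $J$, with uniform remainders on an intersection of three neighborhoods | An exact identity |
| Contract the residuals | Estimate each mode in the moving eigenbasis, then sum and absorb cubic errors | The norm of one matrix |
| Stay near $\theta^*$ | Sum the changes in $J_t$ over time and convert them into eigenvalue bounds | A one-step triangle inequality |
| Escape from $\theta^*$ | Follow the top mode against a cubic error | A perfect square |

No evolution equation for $J_t$ appears, which is why second derivatives of the model are never needed.

### 3.2 Escape involves all the modes

The original escape argument uses the claim that a non-zero top mode grows at every step near $\theta^*$. This can fail when the other modes are much larger, as the example in Appendix B shows. The quadratic form in our proof counts the fastest modes positively and the remaining modes negatively. Its growth inequality holds on an entire ball, so the relative sizes of the modes never have to be tracked.

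## 4 Future work

Theorem 2.1 is local, and it excludes the boundary case $\max_i\mu_i=2$, where no strict inequality is available. In particular it does not explain why trajectories settle near the edge in experiments. Exact step identities might also be useful for that question, and for minibatch SAM, where the residuals are multiplied by random matrices.

## A The edge of stability for SAM

### A.1 Proof of Theorem 2.1

**Theorem 2.1 (restated).** *Let $f$ be $\mathcal C^1$, let $z(\theta^*)=0$, and let $\theta_t$ follow Equation 1. Put $\mu_i=\eta\lambda_i(1+\rho\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $J(\theta^*)J(\theta^*)^\top$.*

***Convergent regime.*** *Suppose $\epsilon>0$ and $\epsilon<\mu_i<2-\epsilon$ for every $i$. Then $\theta^*$ has a neighborhood $U$ such that $\|z_t\|\le(1-\epsilon)^t\|z_0\|$ for all $\theta_0\in U$ and $t\ge0$.*

***Divergent regime.*** *Suppose $\mu_i>2$ for some $i$. Then there is a $q_{min}>0$ such that every ball $B_q(\theta^*)$ with $0<q<q_{min}$ contains a point whose trajectory leaves $B_{q_{min}}(\theta^*)$, and hence leaves $B_q(\theta^*)$.*

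*Proof.* Translate so that $\theta^*=0$, and write $J_*=J(0)$ and $B_q=B_q(0)$.

Let $J_1$ and $J_2$ be the averages of $J$ over the segments from $\theta$ to $\tilde\theta$ and from $\theta$ to $\theta^+$. For example, $J_1=\int_0^1J(\theta+s(\tilde\theta-\theta))\,ds$. By the fundamental theorem of calculus,

$$
z(\tilde\theta)=z(\theta)+J_1(\tilde\theta-\theta),\qquad z(\theta^+)=z(\theta)+J_2(\theta^+-\theta).
$$

Substituting $\tilde\theta-\theta=\rho J(\theta)^\top z(\theta)$ and $\theta^+-\theta=-\eta J(\tilde\theta)^\top z(\tilde\theta)$ gives the exact identities

$$
\theta^+=\theta-M(\theta)z(\theta),\qquad z(\theta^+)=A(\theta)z(\theta), \tag{3}
$$

where

$$
M(\theta)=\eta J(\tilde\theta)^\top\left(I+\rho J_1J(\theta)^\top\right),\qquad A(\theta)=I-J_2M(\theta).
$$

Both matrices are continuous in $\theta$, because $z$ and $J$ are. At $\theta=0$ we have $\tilde\theta=\theta^+=0$, so all four Jacobians equal $J_*$, and

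$$
A_*:=A(0)=I-\eta J_*J_*^\top(I+\rho J_*J_*^\top).
$$

This matrix is symmetric, with eigenvalues $1-\mu_i$.

**Convergent regime.** The hypothesis says that $\|A_*\|<1-\epsilon$. Fix $C>\|M(0)\|/\epsilon$. By continuity, $\|A\|<1-\epsilon$ and $\|M\|<C\epsilon$ on some ball $B_r$. Define $V(\theta)=\|\theta\|+C\|z(\theta)\|$. For $\theta\in B_r$, Equation 3 gives

$$
V(\theta^+)\le\|\theta\|+C\epsilon\|z(\theta)\|+C(1-\epsilon)\|z(\theta)\|=V(\theta).
$$

The open set $U=\{V<r\}$ contains $0$ and lies in $B_r$, so SAM maps it into itself. Any trajectory starting in $U$ therefore satisfies $\|z_{t+1}\|\le(1-\epsilon)\|z_t\|$ at every step.

**Divergent regime.** Let $v$ be a unit eigenvector of $J_*J_*^\top$ for an eigenvalue $\lambda_i$ with $\mu_i>2$. Choose $c$ with $1<c<(1-\mu_i)^2$ which is not an eigenvalue of $A_*^2$. Define

$$
S=A_*^2-cI,\qquad W(\theta)=z(\theta)^\top S\,z(\theta).
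$$

The matrix $S$ is symmetric and invertible, and it commutes with $A_*$. Hence

$$
A_*^\top SA_*-cS=S^2\succ0.
$$

By continuity, the symmetric matrix $A^\top SA-cS$ is positive definite on some ball $B_{q_{min}}$. By Equation 3, this gives $W(\theta^+)\ge cW(\theta)$ for every $\theta$ in that ball.

Now start at $\theta_0=sJ_*^\top v$. As $s\to0$ we have $z_0/s\to J_*J_*^\top v=\lambda_iv$, and so

$$
W(\theta_0)/s^2\;\to\;\lambda_i^2\left((1-\mu_i)^2-c\right)>0.
$$

Given $q$, take $s>0$ small enough that $\theta_0\in B_q$ and $W(\theta_0)>0$. If the trajectory stayed in $B_{q_{min}}$ forever, then $W(\theta_t)\ge c^tW(\theta_0)\to\infty$. This is impossible, since $W$ is continuous on $\mathbb R^P$ and thus bounded on that ball. $\square$

### A.2 Exit in one step

The original statement only asks for an exit from the starting ball $B_q$, and for that even $W$ can be dropped. Suppose $\mu_i>2+\epsilon$, and again take $\theta_0=sJ_*^\top v$. By Equation 3, as $s\to0$,

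$$
\theta_1/s\;\to\;J_*^\top v-\lambda_iM(0)v=(1-\mu_i)J_*^\top v.
$$

Since $J_*^\top v\neq0$, it follows that $\|\theta_1\|>(1+\epsilon)\|\theta_0\|$ for all small $s>0$. For any sufficiently small $q$, choose $s$ so that $\|\theta_0\|=q/(1+\epsilon)$. Then $\|\theta_0\|<q<\|\theta_1\|$.

## B An unstable mode can shrink

This example supports the remark in Section 3.2 and is not used in the proof.

Let $\theta=(x,y)$ and $z=(x,w)$ with $w=2y+x^2$. Take $\eta=\frac12$ and $\rho=1$. The kernel at the origin is $\mathrm{diag}(1,4)$, so $(\mu_1,\mu_2)=(1,10)$ and we are in the divergent regime.

Here $\nabla\mathcal L=(x+2xw,\,2w)$. When $w=O(x^2)$, Equation 1 gives

$$
\tilde x=2x+O(x^3),\qquad \tilde w=5w+3x^2+O(x^4),
$$

$$
x^+=O(x^3),\qquad w^+=-9w-7x^2+O(x^4).
$$

Start on the curve $w=-\frac79x^2$, with $x\ne0$ small. After one step the whole residual vector is $O(x^3)$.

Before the step, the top mode has exact order $x^2$. Measured along the top eigenvector $(0,1)$ of the kernel at the origin, it equals $-\frac79x^2$. Measured along the top eigenvector of the kernel at the starting point, which is proportional to $(\frac23x+O(x^3),\,1)$, it equals $-\frac19x^2+O(x^4)$. Under either convention, a non-zero unstable mode shrinks at points arbitrarily close to $\theta^*$.
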